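\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\begin{document}
\title{\Large\bf Qiu's pre-order principle and set-valued Ekeland variational principle by rounding}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{center}
\begin{minipage}{124mm}
{\bf Abstract.} We give a short direct proof of Qiu's pre-order principle. Instead of approaching the infima of the monotone function $\eta$, we minimize the integer parts $\lfloor n\eta\rfloor$ exactly and use the fact that a monotone function is constant below a minimizer. We then obtain Qiu's general set-valued Ekeland variational principle, without assuming that the scalarizing function is monotone or that the perturbations lie in the ordering cone.
\end{minipage}
\end{center}

\section*{\large\bf 1. Introduction}

Ekeland's variational principle [5] (EVP) can be read as the existence of a minimal point for a certain order on a complete metric space. Br\'ezis and Browder [2] showed that the metric is inessential. It is enough to have a strictly monotone real function that is bounded below, together with a lower bound for each decreasing sequence. Principles of this kind underlie many vector-valued and set-valued EVPs; see, for example, [6, 8].

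Qiu [9, Theorem 2.1] proved a version in which the relation is only transitive, the function may take infinite values, and lower bounds are required only for decreasing sequences whose steps are asymptotically optimal. He derived from it a general set-valued EVP [9, Theorem 3.1] with many special cases, and in [10] he weakened the strict monotonicity condition. Bao and Th\'era [1] approached this revised principle through a fixed point theorem in quasi-metric spaces. Hamel and Z\u{a}linescu [8, Theorem 3.4 and Remark 3.1] recovered both versions, in a slightly more general form, from a direct proof of the Br\'ezis--Browder principle. There are also transfinite proofs of the classical EVP that take arbitrary descending steps (see [7]). These do not apply directly here, since an arbitrary decreasing sequence need not have a lower bound.

The simplest earlier proofs that we know are those in [9] and [8]. Both run a recursion with a stopping test, choose each new point within a tolerance of an infimum, and finish by passing to the limit in the resulting inequalities. Qiu does so to reach a contradiction. Hamel and Z\u{a}linescu squeeze the function between two monotone sequences with a common limit.

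In this paper we round the function first. The rounded functions attain their minima, and the proof reduces to one observation: {\sl a monotone function is constant below a minimizer}. The recursion then involves no infimum, tolerance or stopping test, and neither a contradiction nor a squeeze is needed at the end. The plan of taking a lower bound of a decreasing sequence is still that of [2, 9], so what we simplify is the execution of an already short argument. Settling countably many requirements one at a time along such a sequence is also the familiar idea of the Rasiowa--Sikorski lemma [11]. We have not seen rounding used for this principle, although so elementary a device may be folklore. No external theorem is used in the proofs.

Section 2 proves the pre-order principle and its revised form. Section 3 deduces the set-valued EVP.

\section*{\large\bf 2. The pre-order principle}

Following [6, 9], we call any transitive relation $\preceq$ on a nonempty set $X$ a pre-order; reflexivity is not assumed. Write $S(x)=\{x'\in X: x'\preceq x\}$, so that $S(x')\subset S(x)$ whenever $x'\in S(x)$. A function $\eta:X\to[-\infty,+\infty]$ is monotone on $A\subset X$ if $\eta(x')\le\eta(x)$ for all $x,x'\in A$ with $x'\preceq x$. We write $\lfloor t\rfloor$ for the greatest integer not exceeding $t$, and put $\lfloor+\infty\rfloor=+\infty$.

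The next statement is [9, Theorem 2.1], where $\eta$ is assumed to be monotone on all of $X$.

\medskip
{\bf Theorem 2.1.} {\sl Let $\preceq$ be a pre-order on $X$, let $x_0\in X$ with $S(x_0)\neq\emptyset$, and let $\eta:X\to[-\infty,+\infty]$ be monotone on $S(x_0)$. Assume the following.

{\rm (A)} The number $\inf\eta(S(x_0))$ is finite.

{\rm (B)} If $x\in S(x_0)$ and $\eta(x)$ is finite, then $\eta(x')<\eta(x)$ for all $x'\in S(x)\setminus\{x\}$.

{\rm (C)} If $x_n\in S(x_{n-1})$ for all $n\ge1$ and $\eta(x_n)-\inf\eta(S(x_{n-1}))\to0$, then $\bigcap_n S(x_n)\neq\emptyset$.

Then some $\hat x\in S(x_0)$ satisfies $S(\hat x)\subset\{\hat x\}$.}

\medskip
{\bf Proof.} Any $x\in S(x_0)$ with $S(x)=\emptyset$ will do, so assume that there is none. On $S(x_0)$ the function $\lfloor n\eta\rfloor$ is bounded below, by (A), and takes values in $\mathbb Z\cup\{+\infty\}$. Hence it attains a minimum on every nonempty subset. For $n=1,2,\ldots$,
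$$\mbox{let $x_n$ minimize $\lfloor n\eta\rfloor$ on $S(x_{n-1})$.}$$
On $S(x_n)$ this function is at least its value at $x_n$ by minimality, and at most that value by monotonicity. So it is constant on $S(x_n)$.

By (A) and monotonicity, $\eta$ is finite at $x_1$ and on $S(x_1)$. The choice of $x_n$ puts $\eta(x_n)$ within $1/n$ of $\inf\eta(S(x_{n-1}))$, so (C) gives a point $\hat x$ in $L=\bigcap_nS(x_n)\subset S(x_0)$. Every $\lfloor n\eta\rfloor$ is constant on $L$, and the integers $\lfloor nt\rfloor$, $n\ge1$, determine a real number $t$. Thus $\eta$ is constant on $L$. Since $S(\hat x)\subset L$, condition (B) gives $S(\hat x)\subset\{\hat x\}$. \hfill$\Box$

\medskip
{\bf Remark 2.1.} The monotonicity assumption never has to be checked, because it follows from (A) and (B). Indeed, let $x\in S(x_0)$ and $x'\preceq x$. The inequality $\eta(x')\le\eta(x)$ is trivial if $x'=x$ or $\eta(x)=+\infty$. Otherwise $\eta(x)$ is finite by (A), and (B) applies.

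\medskip
{\bf Remark 2.2.} Some infinite selection, such as that of $(x_n)$, must occur in every proof: in set theory without the axiom of choice, Theorem 2.1 implies the principle of dependent choices. This is known for the EVP [3, 4] (see also [12]), and the usual tree argument applies here.

Suppose that each element of a nonempty set has a successor under a relation $R$, but that there is no infinite $R$-path. Let $X$ consist of the finite $R$-paths, with $x_0$ the empty one. Let $t\preceq s$ mean that $t$ properly extends $s$, and put $\eta(s)=2^{-|s|}$, where $|s|$ is the length of $s$. Then (A) and (B) hold, and (C) holds vacuously. Theorem 2.1 yields a finite path with no proper extension, which is impossible.

\medskip
The same proof gives the revised principle [10, Theorem 2.1]. Here the monotonicity assumption is kept.

\medskip
{\bf Corollary 2.1.} {\sl In Theorem 2.1, condition {\rm (B)} may be weakened to

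{\rm (B$'$)} If $x\in S(x_0)$, $\eta(x)$ is finite and $z_1,z_2\in S(x)$ are distinct, then $\min\{\eta(z_1),\eta(z_2)\}<\eta(x)$.}

\medskip
{\bf Proof.} Again assume that $S(x)\ne\emptyset$ for all $x\in S(x_0)$. Only the last sentence of the proof of Theorem 2.1 uses (B). The rest provides $u\in S(x_0)$ such that $\eta$ is finite and constant on $\{u\}\cup S(u)$. We finish as in [10]. By (B$'$), the set $S(u)$ consists of a single point $\hat x$. Then $\hat x\in S(x_0)$ and $S(\hat x)\subset S(u)=\{\hat x\}$. \hfill$\Box$

\section*{\large\bf 3. The general set-valued EVP}

Let $X$ be a nonempty set, $Y$ a real linear space and $D\subset Y$ a convex cone, so that $D+D\subset D$. Consider maps
$$f:X\to2^Y\setminus\{\emptyset\},\qquad F_\lambda:X\times X\to2^Y\setminus\{\emptyset\}\quad(\lambda\in\Lambda).$$
We assume the triangle inequality property TI of [6, 9]: given $x,x',x''\in X$ and $\lambda\in\Lambda$, there are $\mu,\nu\in\Lambda$ with
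$$F_\mu(x'',x')+F_\nu(x',x)\subset F_\lambda(x'',x)+D.\eqno{(3.1)}$$
Write $f(A)=\bigcup_{x\in A}f(x)$. Define
$$x'\preceq x\quad\Longleftrightarrow\quad f(x)\subset f(x')+F_\lambda(x',x)+D\ \mbox{ for all }\lambda\in\Lambda,$$
and let $S(x)$ be as in Section 2. The following lemma and its computation are those of [9, Lemma 3.1].

\medskip
{\bf Lemma 3.1.} {\sl The relation $\preceq$ is transitive.}

\medskip
{\bf Proof.} Let $x''\preceq x'\preceq x$ and $\lambda\in\Lambda$. With $\mu,\nu$ as in (3.1),
\begin{align*}
f(x)&\subset f(x')+F_\nu(x',x)+D\\
&\subset f(x'')+F_\mu(x'',x')+F_\nu(x',x)+D\\
&\subset f(x'')+F_\lambda(x'',x)+D.
\end{align*}
Hence $x''\preceq x$. \hfill$\Box$

\medskip
{\bf Theorem 3.1.} {\sl In this setting, let $x_0\in X$ with $S(x_0)\ne\emptyset$, and let $\xi:Y\to[-\infty,+\infty]$ be any function with the following properties.

{\rm (D)} The number $\inf\xi(f(S(x_0)))$ is finite.

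{\rm (E)} If $x\in S(x_0)$ and $\inf\xi(f(x))$ is finite, then $\inf\xi(f(x'))<\inf\xi(f(x))$ for all $x'\in S(x)\setminus\{x\}$.

{\rm (F)} If $x_n\in S(x_{n-1})$ for all $n\ge1$ and $\inf\xi(f(x_n))-\inf\xi(f(S(x_{n-1})))\to0$, then $\bigcap_nS(x_n)\ne\emptyset$.

Then some $\hat x\in X$ satisfies

{\rm (a)} $f(x_0)\subset f(\hat x)+F_\lambda(\hat x,x_0)+D$ for every $\lambda\in\Lambda$;

{\rm (b)} for each $x\neq\hat x$ there is $\lambda\in\Lambda$ with $f(\hat x)\not\subset f(x)+F_\lambda(x,\hat x)+D$.}

\medskip
{\bf Proof.} As in [9], put $\eta(x)=\inf\xi(f(x))$. Since $\inf\eta(A)=\inf\xi(f(A))$ for $A\subset X$, conditions (D), (E), (F) become (A), (B), (C). By Lemma 3.1 and Remark 2.1, Theorem 2.1 applies. Its conclusions $\hat x\in S(x_0)$ and $S(\hat x)\subset\{\hat x\}$ are (a) and (b). \hfill$\Box$

\medskip
{\bf Remark 3.1.} Theorem 3.1 of [9] is the case in which every $F_\lambda(x,x')$ lies in $D$ and $\xi(y)\le\xi(y+d)$ for all $y\in Y$ and $d\in D$. There these two assumptions serve to prove that $\eta$ is monotone. Remark 2.1 makes both the assumptions and that part of the proof unnecessary.

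\bigskip
\noindent{\bf References}
\begin{description}
\small
\item{[1]} T. Q. Bao, M. A. Th\'era, On extended versions of Dancs--Heged\"us--Medvegyev's fixed point theorem, arXiv:1508.01925 (2015).

\item{[2]} H. Br\'ezis, F. E. Browder, A general principle on ordered sets in nonlinear functional analysis, Advances in Math., 21 (1976), 355--364.

\item{[3]} N. Brunner, Topologische Maximalprinzipien, Z. Math. Logik Grundlag. Math., 33 (1987), 135--139.

\item{[4]} J. Dodu, M. Morillon, The Hahn--Banach property and the axiom of choice, Math. Logic Quart., 45 (1999), 299--314.

\item{[5]} I. Ekeland, On the variational principle, J. Math. Anal. Appl., 47 (1974), 324--353.

\item{[6]} F. Flores-Baz\'an, C. Guti\'errez, V. Novo, A Br\'ezis--Browder principle on partially ordered spaces and related ordering theorems, J. Math. Anal. Appl., 375 (2011), 245--260.

\item{[7]} N. Gigli, Some examples of use of transfinite induction in analysis, arXiv:2512.16973 (2025).

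\item{[8]} A. H. Hamel, C. Z\u{a}linescu, Minimal element theorems revisited, arXiv:1805.12193 (2018).

\item{[9]} J. H. Qiu, A pre-order principle and set-valued Ekeland variational principle, J. Math. Anal. Appl., 419 (2014), 904--937; arXiv:1311.4951.

\item{[10]} J. H. Qiu, A revised pre-order principle and set-valued Ekeland variational principle, arXiv:1405.1522 (2014).

\item{[11]} H. Rasiowa, R. Sikorski, A proof of the completeness theorem of G\"odel, Fund. Math., 37 (1950), 193--200.

\item{[12]} M. Turinici, Gauge Brezis--Browder principles and dependent choice, arXiv:1302.5415 (2013).
\end{description}
\end{document}
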